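\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sc}{\mathbb{S}^1}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tm}{\tilde m}
\newcommand{\tf}{\tilde f}
\newcommand{\tF}{\widetilde F}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\im}{Im}

\title{Identifying a circular regression function and its winding number
under unknown errors in variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
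A circular response is regressed on a circular covariate observed with error, and
neither error law is known. We prove that the law of the observed pair determines the
regression function up to rotations, and hence its winding number, except for affine
maps with a covariate of wrapped normal type. The errors are independent and have
nonvanishing Fourier coefficients, but are otherwise arbitrary. The regression function
may be any real-analytic map, or any $C^2$ map without locally repeated arcs. We also
describe the remaining freedom in the design density and construct a consistent
estimator. Examples show that the exceptions do occur.
\end{abstract}

\section{Introduction}

Let $(Z_1,\Theta_1),\dots,(Z_n,\Theta_n)$ be independent copies of a pair of angles
\begin{equation}\label{model}
\Theta=m(X)+\zeta,\qquad Z=X+\varepsilon \qquad (\mathrm{mod}\ 2\pi),
\end{equation}
where $X$, $\varepsilon$ and $\zeta$ are independent unobserved variables on the circle
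$\Sc$. We ask whether the map $m:\Sc\to\Sc$ can be recovered when the laws of all three
variables are unknown and no replicate, instrument or validation sample is available.
The coarsest form of the question concerns the winding number of $m$, the net number of
turns that the response makes while the covariate makes one.

Regression between angles is a classical topic of directional statistics (see Mardia and
Jupp \cite{MJ}). Its standard parametric links, the M\"obius maps of \cite{DM} and
\cite{KSS}, wind once around the circle. Nonparametric estimators that allow for covariate
error were proposed by Di Marzio, Fensore and Taylor \cite{DFT} and, for a real covariate,
by Woolsey and Huang \cite{WH}. Nguyen and Pham Ngoc \cite{NP}, whose circular predictor
model prompted our question, construct adaptive estimators and study their rates. These
works take the law of $\varepsilon$ as known. In circular density deconvolution, Johannes
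and Schwarz \cite{JS} replace this knowledge by a separate sample of errors.

The closest earlier results concern the real line. Reiers\o l \cite{Re} showed that a
linear relation is identified outside a normal case. Schennach and Hu \cite{SH} give a
nonparametric version, with exceptional functions of the form $a+b\log(e^{cx}+d)$. Gassiat,
Le Corff and Leh\'ericy \cite{GLL} identify, up to translation, a light-tailed signal with
suitably dependent coordinates under unknown noise with independent coordinates. This
covers errors-in-variables regression, and it was extended to support estimation in
\cite{CGL}. These arguments use the characteristic function on a neighbourhood of the
origin. On the circle only integer frequencies exist, and the conclusions change as well.
Although the torus is compact, the law of $(X,m(X))$ need not be determined up to
translation, even for a M\"obius map (Section~\ref{ex:mobius}).

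To our knowledge, identification in \eqref{model} has not been studied. We show that $m$
is determined up to rotations of the two circles, unless $m$ is affine and a multiple of
$X$ is wrapped normal (Theorem~\ref{thm:main}). The errors need not have densities, and
their Fourier coefficients may decay at any speed, regularly or not. The map $m$ may be
monotone or not, and its winding number is not assumed known. The hardest step is to
exclude a competing map that winds faster than $m$ everywhere. The tools (stationary
phase, weighted Wiener algebras, Prony's method, finite differences) are classical.

Section~\ref{sec:frame} reduces the problem to an equation between Fourier coefficients.
Section~\ref{sec:id} states the identification theorems and Section~\ref{sec:est} derives
an estimator from them. Section~\ref{sec:ex} contains examples, and
Section~\ref{sec:proofs} the proofs.

\medskip
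\textit{Notations.} We identify $\Sc$ with $\R/2\pi\Z$, and a continuous map $m$ with a
lift satisfying $m(x+2\pi)=m(x)+2\pi\deg m$. The integer $\deg m$ is the winding number.
The map is \emph{affine} if $m(x)=dx+c$ with $d\in\Z$. As in \cite{NP},
$g^\star(l)=\int_{\Sc}g(x)e^{\ii lx}dx$ and $d_c(\theta,\theta')=1-\cos(\theta-\theta')$.
We write $f_\varepsilon^\star(l)=\E e^{\ii l\varepsilon}$ and
$f_\zeta^\star(k)=\E e^{\ii k\zeta}$ whether or not the errors have densities. Positive
constants $c,C$ may change from line to line, and $a\approx b$ means $ca\le b\le Ca$.

\section{Regression between circles with unknown errors}\label{sec:frame}

A \emph{model} $\mathcal M$ consists of $m$, the density $f$ of $X$, and the two error
laws. Put
\[
g_k=fe^{\ii km},\qquad F(l,k)=g_k^\star(l)=\E e^{\ii(lX+km(X))},\qquad (l,k)\in\Z^2 .
\]
By independence, the law of the observations has Fourier coefficients
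\[
\phi_{\mathcal M}(l,k):=\E e^{\ii(lZ+k\Theta)}=f_\varepsilon^\star(l)f_\zeta^\star(k)F(l,k).
\]
When $f^\star_\varepsilon$ is known and $f_\zeta^\star(1)>0$, the column $k=1$ gives a
positive multiple of $g_1$, whose argument is $m$. This is the route taken in \cite{NP}.
When $f_\varepsilon^\star$ is unknown, that column no longer suffices, and we use all the
harmonics of $\Theta$.

Call two models \emph{equivalent} if they give the same law to $(Z,\Theta)$, and mark the
objects of the second one by a tilde. If the error coefficients do not vanish, equivalence
gives
\begin{equation}\label{AB}
\tF(l,k)=A(l)B(k)F(l,k),\qquad A=f^\star_{\varepsilon}/f^\star_{\tilde\varepsilon},\quad
B=f^\star_{\zeta}/f^\star_{\tilde\zeta}.
\end{equation}
To identify $m$ we use only that $A$ and $B$ have no zero and that $|A|$ and $|B|$ are even.

For large $k$, the coefficient $F(l,k)$ is governed by the points of the graph of $m$ with
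slope $-l/k$. Where $m$ and $\tm$ have slopes in common, \eqref{AB} therefore compares
their graphs directly. If their slopes are separated, \eqref{AB} equates main terms of one
model with remainder terms of the other. We then show that, after exchanging the models if
necessary, $|A(l)|$ tends to infinity, and we exclude every possible speed of growth.

\section{Identification}\label{sec:id}

\subsection{Assumptions}

A model is \emph{admissible} if it satisfies the following three assumptions.

\begin{assumption}\label{A1}
The variables $X,\varepsilon,\zeta$ are independent, and $f^\star_\varepsilon$ and
$f_\zeta^\star$ have no zero on $\Z$.
\end{assumption}

\begin{assumption}\label{A2}
The map $m$ is $C^2$, and the density $f$ is $C^1$ and positive.
\end{assumption}

\begin{assumption}\label{A3}
For every $u\in\Sc$, if $m'(x+u)=m'(x)$ on a nonempty open arc, then this holds on all of
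$\Sc$.
\end{assumption}

Assumption~\ref{A1} covers the ordinary smooth and supersmooth laws of \cite{NP}, the von
Mises laws, and the absence of error. Independence of $\zeta$ and $X$ is more than one
needs when $f_\varepsilon^\star$ is known. Some such restriction is necessary here, since
otherwise $Z$ itself could be declared the true covariate.

Assumption~\ref{A3} says that two arcs of the graph are translates of each other only
through a symmetry of the whole graph. It holds for every real-analytic map. It also holds
for a generic $C^2$ map in the sense of Baire. Indeed, the maps with $m'(\cdot+u)=m'$ on
some arc of length $1/j$, for some $u\in[1/j,2\pi-1/j]$, form a closed set. This set misses
the dense set of analytic maps with $(m')^\star(1)\neq0$.

\subsection{The regression function}

\begin{thm}\label{thm:main}
If two admissible models are equivalent, then one of the following holds.
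\begin{enumerate}
\item[(a)] There are $u,v\in\Sc$ such that $\tm(x+u)=m(x)+v$ for all $x$. In particular
$\deg\tm=\deg m$.
\item[(b)] Both maps are affine, their winding numbers satisfy $d\ne\tilde d$ and
$d\tilde d>0$, and $NX$ and $N\widetilde X$ are wrapped normal for
$N=d\tilde d(\tilde d-d)$.
\end{enumerate}
\end{thm}

This is proved in Section~\ref{proof:main}.

\begin{remark}
In contrast with \cite{SH}, there is no nonlinear exception. The exceptional functions of
\cite{SH} solve a logistic equation $m''=c\,m'(d-m')$. A two-sided version of this equation
appears in \eqref{logistic} below, and periodicity of $m'$ excludes it.
\end{remark}

\subsection{The design density and the rotations}

Constants can always be moved between $X$ and $\varepsilon$, and between $m$ and $\zeta$.
To prevent this, call a model \emph{centred} if $f_\varepsilon^\star(1)>0$ and
$f_\zeta^\star(1)>0$. The next theorem describes the freedom left in $f$ and gives
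conditions under which centring removes the rotations.

\begin{thm}\label{thm:design}
Let two admissible models be equivalent, and suppose that $m'$ has no nonzero period in
$\Sc$. Let $u,v$ be as in Theorem~\ref{thm:main}(a). Then there are $C>0$ and
$\gamma\in\R$ such that
\[
\tf(x+u)=C\,|m'(x)|^{\gamma}f(x)\qquad\text{for all }x,
\]
with the convention $0^0=1$. Moreover:
\begin{enumerate}
\item If $m'$ has a zero, then $\gamma=0$.
\item If $|A(l)|\approx(1+|l|)^{\mu}$, then $\gamma=\mu$. In particular
$\gamma=\tilde\nu-\nu$ when the covariate errors are ordinary smooth of orders $\nu$ and
$\tilde\nu$.
\item If $\gamma=0$, both models are centred, and $\E e^{\ii Z}$ and $\E e^{\ii\Theta}$
are nonzero, then $\tm=m$ and $\tf=f$.
\end{enumerate}
\end{thm}

See Section~\ref{proof:design} for the proof. In the setting of the last assertion, an
ordinary smooth covariate error therefore has to be known only through its order $\nu$.

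\section{Adaptive estimation}\label{sec:est}

For an integer $D\ge10$, let $\mathcal K_D$ be the class of models such that
\begin{itemize}
\item $m'$ extends holomorphically to $|\im z|<1/D$, is bounded there by $D$, and
satisfies $\max_{\R} m'-\min_{\R} m'\ge1/D$;
\item $f\ge1/D$ and $\sum_l(1+l^2)^2|f^\star(l)|^2\le D$;
\item $|f_\varepsilon^\star(l)|$ and $|f_\zeta^\star(l)|$ are at least $\exp(-De^{|l|})$
for all $l$.
\end{itemize}
These classes increase with $D$. Their union contains every model with a non-affine
analytic $m$, a positive $C^2$ density, and ordinary smooth or supersmooth errors. Set
\[
\widehat\phi_n(l,k)=\frac1n\sum_{j=1}^ne^{\ii(lZ_j+k\Theta_j)},\qquad
\|\phi\|_*=\sup_{l,k}2^{-|l|-|k|}|\phi(l,k)| .
\]
Let $\widehat D$ be the least $D$ with
$\min_{\mathcal M\in\mathcal K_D}\|\widehat\phi_n-\phi_{\mathcal M}\|_*\le n^{-1/4}$, or
$10$ if there is none. Let $\widehat m$ be the regression function of a measurable
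minimizer over $\mathcal K_{\widehat D}$. We measure the error by
\[
\Delta(\tm,m)=\min_{u,v}\max_x\, d_c\big(\tm(x+u),m(x)+v\big).
\]

\begin{thm}\label{thm:est}
There is an absolute constant $C$ such that, for all $D\ge 10$ and $\eta>0$ and all
$n\ge n_0(D,\eta)$,
\[
\sup_{\mathcal M\in\mathcal K_D}
\mathbb P\big(\Delta(\widehat m,m)\ge\eta\ \text{ or }\ \deg\widehat m\neq\deg m\big)
\le Ce^{-\sqrt n/4}.
\]
\end{thm}

The proof, in Section~\ref{proof:est}, is the usual compactness argument for minimum
distance estimators. It gives neither an explicit $n_0$ nor a rate for
$\Delta(\widehat m,m)$, and we claim neither.

\section{Examples}\label{sec:ex}

\subsection{The wrapped normal exception}

Take $X,\varepsilon,\zeta$ centred normal on $\R$. With variances $(2,1,3)$ and $m(x)=x$,
the pair $(Z,\Theta)$ has variances $3$ and $5$ and covariance $2$. The same is true with
variances $(1,2,1)$ and $m(x)=2x$. Reducing this instance of Reiers\o l's example modulo
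$2\pi$ gives equivalent admissible models with winding numbers $1$ and $2$. So case (b)
occurs.

\subsection{Repeated arcs}

Let $\psi\not\equiv0$ be a smooth bump with values in $[0,1]$, supported in the arc
$(0,1/2)$. Let $X$ be uniform, $\zeta=0$ and $m(x)=\psi(x)+\psi(x-a)$, and let
$\varepsilon$ be uniform on $\{0,a'\}$, where $\{a,a'\}=\{1,2\}$. Then
\[
\phi_{\mathcal M}(l,k)=\mathbf 1_{\{l=0\}}
+\frac{(1+e^{\ii la})(1+e^{\ii la'})}{4\pi}\int_{\Sc}(e^{\ii k\psi(x)}-1)e^{\ii lx}dx ,
\]
which is symmetric in $a$ and $a'$. The two models satisfy Assumptions~\ref{A1} and
\ref{A2}, and their regression functions are not rotations of each other. So
Assumption~\ref{A3} cannot be dropped.

\subsection{M\"obius regression}\label{ex:mobius}

Consider the link $\tan(m(x)/2)=\rho\tan(x/2)$ of \cite{DM}, with $\rho>0$ and
$\rho\ne1$. Take $f(x)\propto(\cos^2\frac x2+\rho^2\sin^2\frac x2)^{1/2}$ and
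$\varepsilon=0$. Give $\zeta$ the density $\frac14|\cos\frac\theta2|$, so that
$f_\zeta^\star(k)=(-1)^{k+1}/(4k^2-1)$. The density of $(Z,\Theta)$ is proportional to
\[
\Big|\cos\frac z2\cos\frac\theta2+\rho\sin\frac z2\sin\frac\theta2\Big| ,
\]
which is symmetric in $z$ and $\theta$. The same law is therefore produced by
$\widetilde X=m(X)$, $\tm=m^{-1}$, $\tilde\varepsilon=\zeta$ and $\tilde\zeta=0$. Both
models are admissible and centred, with symmetric errors, yet their slope parameters are
$\rho$ and $1/\rho$. Here $u=v=\pi$ and $\gamma=2$. So centring alone does not remove the
rotations, and $\gamma$ can be nonzero.

\subsection{The simulation model of Nguyen and Pham Ngoc}

The circular predictor simulations of \cite{NP} use $m(x)=\frac12+\cos(x+3\sin x)$, von
Mises laws for $X$ and $\zeta$, and a wrapped Laplace $\varepsilon$. This model is
admissible and centred, and $m'$ has a zero. In terms of Bessel functions,
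$m^\star(1)=\pi(J_0(3)+J_2(3))\ne0$, so $m'$ has no nonzero period. We have
$\E e^{\ii Z}\neq0$, and $\E e^{\ii\Theta}\ne0$ because $m$ takes values in an arc shorter
than $\pi$. By Theorem~\ref{thm:design}, $m$ and $f$ are determined exactly among centred
admissible models, with no knowledge of the noise.

\section{Proofs}\label{sec:proofs}

\subsection{Preliminary results}

Let $I=m'(\Sc)$, and let $G\subset\Sc$ be the group of periods of $m'$. A real number $t$
is \emph{regular} if $m''\ne0$ on $\{m'=t\}$. This includes all $t\notin I$ and excludes
the endpoints of $I$. By Sard's theorem, the regular values form a dense open set.

Near a regular $t$, the solutions of $m'(x)=\tau$ form finitely many $C^1$ branches
$x_1(\tau),\dots,x_R(\tau)$, which we lift to $\R$. They satisfy $x_r'=1/m''(x_r)$. With
$\tau=-\lambda/\kappa$, put $\Phi_r(\lambda,\kappa)=\lambda x_r(\tau)+\kappa m(x_r(\tau))$.
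This function is homogeneous of degree one and of class $C^2$, with
\begin{equation}\label{phase}
\nabla\Phi_r=\big(x_r(\tau),\,m(x_r(\tau))\big),\qquad
\partial_\lambda\partial_\kappa\Phi_r=-\frac{\tau}{\kappa\, m''(x_r(\tau))}.
\end{equation}
The first lemma is the stationary phase formula (see \cite[Chapter VIII]{St}). We include
the argument because our smoothness is low.

\begin{lem}\label{lem:sp}
Suppose that Assumption~\ref{A2} holds and that $t$ is regular. As $|k|\to\infty$ and
$-l/k\to t$,
\[
|k|^{1/2}F(l,k)=\sum_{r=1}^Ra_re^{\ii\Phi_r(l,k)}+o(1),\qquad
a_r=\frac{\sqrt{2\pi}\,f(x_r(t))}{|m''(x_r(t))|^{1/2}}\,
e^{\ii\frac\pi4\sgn(km''(x_r(t)))}.
\]
If $t\notin I$, then $F(l,k)=O(1/|k|)$.
\end{lem}

\begin{proof}
Put $\tau=-l/k$ and $\varphi(x)=m(x)-\tau x$, so that $F(l,k)=\int fe^{\ii k\varphi}$. If
$t\notin I$, integrate by parts once. Otherwise let $\delta(x)$ be the distance from $x$ to
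$\{x_r(\tau)\}$. For $\tau$ near $t$ we have $|\varphi'|\ge c\delta$ and
$|(f/\varphi')'|\le C\delta^{-2}$. One integration by parts bounds the integral over
$\{\delta>K|k|^{-1/2}\}$ by $CK^{-1}|k|^{-1/2}$. On the remaining arcs put
$x=x_r(\tau)+y|k|^{-1/2}$. Uniformly in $|y|\le K$,
\[
k\varphi(x)=\Phi_r(l,k)+\sgn(k)\,m''(x_r(t))\,y^2/2+o(1).
\]
Let $K\to\infty$ and evaluate the Fresnel integral.
\end{proof}

\begin{lem}\label{lem:T}
Let $m$ be a non-affine $C^2$ map satisfying Assumption~\ref{A3}. Then $G$ is finite, and
the preimage under $m'$ of a dense subset of $I$ is dense. There is a dense open set
$T\subset\R\setminus\{0\}$ of regular values with the following property: if
$m'(x)=m'(y)\in T$, and either $m''(x)=m''(y)$ or $m(x)=m(y)$ modulo $2\pi$, then
$x-y\in G$.
\end{lem}

\begin{proof}
The group $G$ is closed and proper, hence finite. If $m'$ were constant on an arc,
Assumption~\ref{A3} would put all small $u$ in $G$. So $m'$ maps each arc onto a
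nondegenerate interval, which gives the second claim.

On an interval of nonzero regular values, consider the closed sets
$\{m''(x_r)=m''(x_s)\}$ and $\{m(x_r)=m(x_s) \bmod 2\pi\}$. Remove their boundaries, which
are nowhere dense. At a remaining point, either equality, if it holds, holds on a
neighbourhood. Since $x_r'=1/m''(x_r)$ and $(m\circ x_r)'=\tau x_r'$, the difference
$x_r-x_s$ is constant there in both cases. It belongs to $G$ by Assumption~\ref{A3}.
\end{proof}

The terms in Lemma~\ref{lem:sp} may cancel, and whole rows of $F$ may vanish. The next
lemma provides enough coefficients of full size. Let
$\mathcal Z=\{l: F(l,k)=0\text{ for all }k\}$.

\begin{lem}\label{lem:large}
Consider an admissible model with $m$ non-affine.
\begin{enumerate}
\item[(i)] Let $t\in T\cap I$. For every large $|k|$ there is $l=-tk+O(1)$ with
$|F(l,k)|\ge c|k|^{-1/2}$.
\item[(ii)] Let $h$ be the order of the group $\{u: m(\cdot+u)=m \bmod 2\pi\}\subset G$.
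All large multiples of $h$ lie outside $\mathcal Z$. There are nonempty open intervals
$V_0,\dots,V_{h-1}\subset T\cap I$ such that, for any fixed $t_\varrho\in V_\varrho$ and
every large $l\notin\mathcal Z$ with $l\equiv\varrho\pmod h$, there is
$k=-l/t_\varrho+O(1)$ with $|F(l,k)|\ge c|k|^{-1/2}$.
\end{enumerate}
\end{lem}

\begin{proof}
By Lemma~\ref{lem:sp} and \eqref{phase}, for fixed integers $p,q$ and $-l/k\to t$,
\begin{equation}\label{local}
|k|^{1/2}F(l+p,k+q)=\sum_ra_re^{\ii\Phi_r(l,k)}e^{\ii px_r(t)+\ii qm(x_r(t))}+o(1).
\end{equation}
For (i), take $l=\lfloor-tk\rfloor$, $q=0$ and $0\le p<R$. The Vandermonde matrix
$(e^{\ii px_r(t)})$ is invertible, so one of these $R$ values has modulus at least $c$.

For (ii), put $f_\varrho(x)=\sum_{j=0}^{h-1}f(x+2\pi j/h)e^{2\pi\ii j\varrho/h}$. For
$l\equiv\varrho$ we have $F(l,k)=h^{-1}\int f_\varrho e^{\ii(lx+km)}$. If
$f_\varrho\equiv0$, the whole residue class lies in $\mathcal Z$ and any $V_\varrho$ will
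do. Otherwise, by Lemma~\ref{lem:T}, we can choose $V_\varrho$ and a branch $x_1$ such that
$f_\varrho(x_1(t))\ne0$ on $V_\varrho$.

In \eqref{local} take $k=\lfloor-l/t\rfloor$ and $p=0$, and group the terms by the value
of $e^{\ii m(x_r(t))}$. By Lemma~\ref{lem:T}, the group of $x_1$ consists exactly of the
branches $x_1+2\pi j/h$. Its total coefficient has modulus
$\sqrt{2\pi}\,|f_\varrho(x_1(t))|\,|m''(x_1(t))|^{-1/2}>0$. The Vandermonde argument in $q$
gives the bound for all large $l\equiv\varrho$. This applies to $\varrho=0$, because
$f_0>0$.
\end{proof}

We next eliminate $A$ and $B$ by cross-multiplication. The identity \eqref{cross} below,
with $l_2=k_2=s=0$, is the one used near the origin in \cite{GLL}. We use it with all
frequencies large.

Fix $w\in\Z^2$. For $\xi=(\lambda_1,\lambda_2,\kappa_1,\kappa_2,\sigma)\in\R^5$ and
$i,j\in\{1,2\}$, set
\[
\tilde\lambda_i=\lambda_i+\sigma w_1,\quad \tilde\kappa_j=\kappa_j+\sigma w_2,\quad
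t_{ij}=-\lambda_i/\kappa_j,\quad \tilde t_{ij}=-\tilde\lambda_i/\tilde\kappa_j .
\]
Below, $x_{ij}$ always denotes a solution of $m'=t_{ij}$, and $\tilde x_{ij}$ a solution of
$\tm'=\tilde t_{ij}$.

\begin{proposition}\label{prop:match}
Let $(m,f)$ and $(\tm,\tf)$ satisfy Assumption~\ref{A2}. Suppose that for every $s\in\Z$
there are sequences $A_s,B_s$ with $\tF(l+sw_1,k+sw_2)=A_s(l)B_s(k)F(l,k)$. Then for all
$\xi$ in a dense open set $\Xi\subset\R^5$ the following holds. For any
$x_{11},x_{22},\tilde x_{12},\tilde x_{21}$ there exist
$\tilde x_{11},\tilde x_{22},x_{12},x_{21}$ such that
\begin{gather}
\frac{t_{ij}}{\kappa_j\,m''(x_{ij})}
=\frac{\tilde t_{ij}}{\tilde\kappa_j\,\tm''(\tilde x_{ij})}
\quad\text{for all }i,j,\label{curv}\\
\tilde x_{11}-x_{11}=\tilde x_{12}-x_{12}\pmod{2\pi}.\label{pos}
\end{gather}
\end{proposition}

\begin{proof}
For $p=(l_1,l_2,k_1,k_2,s)\in\Z^5$, the hypothesis gives
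\begin{equation}\label{cross}
F(l_1,k_1)F(l_2,k_2)\tF(\tilde l_1,\tilde k_2)\tF(\tilde l_2,\tilde k_1)
=\tF(\tilde l_1,\tilde k_1)\tF(\tilde l_2,\tilde k_2)F(l_1,k_2)F(l_2,k_1).
\end{equation}
The $\xi$ for which all $t_{ij}$ and $\tilde t_{ij}$ are defined, nonzero and regular (for
$m'$ and $\tm'$ respectively) form a dense open set. We work in a small ball of this set.

Multiply \eqref{cross} by $|k_1k_2\tilde k_1\tilde k_2|^{1/2}$ and expand each factor by
Lemma~\ref{lem:sp}. As $n\to\infty$ and $p/n\to\xi$, we get
\begin{equation}\label{sum}
\sum_{q\in\mathcal L}c_qe^{\ii\Psi_q(p)}-\sum_{q\in\mathcal R}c_qe^{\ii\Psi_q(p)}\to0 .
\end{equation}
Here $\mathcal L$ indexes the choices of $(x_{11},x_{22},\tilde x_{12},\tilde x_{21})$, and
$\mathcal R$ those of $(\tilde x_{11},\tilde x_{22},x_{12},x_{21})$. Each $c_q\neq0$ is a
product of four amplitudes and each $\Psi_q$ is a sum of four phases.

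Remove from the ball the boundaries of the closed sets
$\{\nabla\Psi_q-\nabla\Psi_{q'}\in2\pi\Z^5\}$. The remaining points, over all balls, form
$\Xi$. Fix such a point $\xi$, and group the indices $q$ into classes according to
$\nabla\Psi_q(\xi)$ modulo $2\pi\Z^5$. If $q$ and $q'$ lie in one class, then
$\nabla\Psi_q-\nabla\Psi_{q'}$ is a constant element of $2\pi\Z^5$ near $\xi$. Their
Hessians thus agree at $\xi$. By Euler's identity we also have
$e^{\ii\Psi_q(p)}=e^{\ii\Psi_{q'}(p)}$ for integer $p$ with $p/n$ near $\xi$.

Choose integer points $p_n$ with $p_n/n\to\xi$, and pass to a subsequence on which every
$e^{\ii\Psi_q(p_n)}$ converges. For fixed $z\in\Z^5$ we have
$\Psi_q(p_n+z)=\Psi_q(p_n)+z\cdot\nabla\Psi_q(\xi)+o(1)$. Apply \eqref{sum} at $p_n+z$.
Since distinct characters of $\Z^5$ are linearly independent, every class $\mathcal C$
satisfies
\begin{equation}\label{class}
\sum_{q\in\mathcal L\cap\mathcal C}c_q=\sum_{q\in\mathcal R\cap\mathcal C}c_q .
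\end{equation}
Only the phase with index $(i,j)$ contributes to
$\partial_{\lambda_i}\partial_{\kappa_j}\Psi_q$. By \eqref{phase}, all
$q\in\mathcal L\cap\mathcal C$ therefore have the same four values of $m''$ or $\tm''$, and
so their $c_q$ have the same argument. Hence a class that meets $\mathcal L$ has a nonzero
sum in \eqref{class}, and it also meets $\mathcal R$. Equality of the mixed derivatives
gives \eqref{curv}. Equality of the $\lambda_1$-derivatives modulo $2\pi$ gives \eqref{pos}.
\end{proof}

For equivalent admissible models, the proposition applies with $w=0$. Then
$\tilde t_{ij}=t_{ij}$, and \eqref{curv} reads $m''(x_{ij})=\tm''(\tilde x_{ij})$. Every
quadruple of nonzero numbers with $t_{11}t_{22}=t_{12}t_{21}$ comes from some $\xi$, which
can be approximated by points of $\Xi$.

\subsection{Proof of Theorem \ref{thm:main}}\label{proof:main}

For non-affine $m$, let $S=\operatorname{int}(I)\setminus\{0\}$. The set
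$|S|=\{|t|:t\in S\}$ is a nonempty open interval. There are four cases.

\subsubsection{Both maps are affine}

If $d=\tilde d$, then (a) holds, so let $d\neq\tilde d$. If $d=0$, then $F$ is a function
of $l$ times a function of $k$, and so is $\tF$. Then $\widetilde X$ and
$\tm(\widetilde X)$ are independent, which forces $\tilde d=0$. Hence $d\ne0$, and likewise
$\tilde d\neq0$.

We use the finite difference method of the Skitovich--Darmois theorem (see \cite{Fe}).
After absorbing the intercepts into $B$, \eqref{AB} becomes
\begin{equation}\label{aff}
\tf^\star(l+\tilde dk)=A(l)B(k)f^\star(l+dk).
\end{equation}
Taking $l=-\tilde dk$ shows that $f^\star$ has no zero on $(\tilde d-d)\Z$. So no factor in
\eqref{aff} vanishes on the lattice $\{(l,k):l+dk\in(\tilde d-d)\Z\}$. On this lattice,
take successive quotients along the three steps
\[
(N,0),\qquad(0,N/d),\qquad \frac{N}{\tilde d-d}\,(\tilde d,-1).
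\]
They remove $B$, $A$ and $\tf^\star$ respectively, and each shifts $l+dk$ by $N$. The third
multiplicative difference of $j\mapsto f^\star(Nj)$ is therefore $1$, so that
$f^\star(Nj)=c_1^jc_2^{j(j-1)/2}$.

The relation $f^\star(-N)=\overline{f^\star(N)}$ gives $c_2=|c_1|^2$, and $0<|c_1|<1$
because $X$ has a density. Thus $f^\star(Nj)=e^{\ii j\arg c_1}|c_1|^{j^2}$, and $NX$ is
wrapped normal. The same holds for $N\widetilde X$, with a constant $\tilde c_1$. Finally,
take the logarithm of the modulus in \eqref{aff} for $l,k\in N\Z$ and compare the terms in
$lk$. This gives $d\log|c_1|=\tilde d\log|\tilde c_1|$, so $d\tilde d>0$ and (b) holds.

\subsubsection{Exactly one map is affine}

We show that this is impossible. Let $\tm(x)=dx+c$ and let $m$ be non-affine. Then
$\tF(l+sd,k-s)=e^{-\ii sc}\tF(l,k)$. By \eqref{AB}, Proposition~\ref{prop:match} applies to
two copies of $(m,f)$, with $w=(d,-1)$. Since
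$\kappa_1(d-t_{11})=\tilde\kappa_1(d-\tilde t_{11})$, equation \eqref{curv} gives
\begin{equation}\label{inv}
\frac{t_{11}(d-t_{11})}{m''(x_{11})}=\frac{\tilde t_{11}(d-\tilde t_{11})}{m''(\tilde x_{11})}.
\end{equation}
Fix $t_0\in(T\cap I)\setminus\{d\}$. For $\tilde t_{11}$ near $t_0$, the modulus of the
right side lies in a fixed interval $[1/C,C]$. Given
$t\in\operatorname{int}(I)\setminus\{d\}$, the point with
\[
\kappa_j=\frac1{d-t},\qquad\lambda_i=-\frac t{d-t},\qquad\sigma=\frac1{d-t}-\frac1{d-t_0}
\]
has $t_{ij}=t$ and $\tilde t_{ij}=t_0$ for all $i,j$. Approximating it by points of $\Xi$
and using \eqref{inv}, we get
\begin{equation}\label{logistic}
C^{-1}|m'(d-m')|\le|m''|\le C|m'(d-m')|
\end{equation}
on the preimage of a dense subset of $I$. By Lemma~\ref{lem:T} and continuity,
\eqref{logistic} holds everywhere.

At a maximum point $x_0$ of $m'$ we have $m''(x_0)=0$, so $m'(x_0)\in\{0,d\}$. The upper
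bound then gives $|m''|\le C|m'-m'(x_0)|$. By Gronwall's lemma $m'$ is constant, a
contradiction.

\subsubsection{Neither map is affine, and the slopes overlap}

Suppose that $|S|\cap|\widetilde S|\ne\emptyset$. We first prove that $I=\tilde I$.
Approximate $(t_{11},t_{22},t_{12},t_{21})=(s,s',t,t)$ in Proposition~\ref{prop:match}, with
$w=0$. Since $\tilde I$ is closed, we obtain
\begin{equation}\label{P}
s,s'\in S,\quad t\in\widetilde S,\quad ss'=t^2\quad\Longrightarrow\quad s\in\tilde I .
\end{equation}
Let $U$ be a component of $S$ such that $|U|$ meets $|\widetilde S|$, and put
\[
U'=\{s\in U:\sqrt{ss'}\in|\widetilde S|\text{ for some }s'\in U\}.
\]
This set is open and nonempty, and $U'\subset\tilde I$ by \eqref{P}. It is also closed in
$U$. Indeed, a limit point $s\in U$ lies in $\tilde I$, so the neighbourhood
$\{\sqrt{ss'}:s'\in U\}$ of $|s|$ meets $|\widetilde S|$. Thus $U=U'\subset\tilde I$. If
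$S$ has a second component, then both components accumulate at $0$. In that case
$\inf|\widetilde S|=0$, and the same argument applies to the second one. Hence
$I\subset\tilde I$, and $I=\tilde I$ by symmetry.

Let $\Omega$ and $\widetilde\Omega$ be the preimages of $T\cap\widetilde T$ under $m'$ and
$\tm'$. They are dense and open. Consider the $\xi\in\Xi$ with all $t_{ij}$ in
$T\cap\widetilde T\cap I$. The resulting pairs $(t_{11},t_{12})$ are dense in $I^2$, as one
sees by taking $\lambda_2$ close to $\lambda_1$. By \eqref{curv} and a passage to the limit,
each $x\in\Omega$ has a point $\chi(x)\in\widetilde\Omega$ with
\[
\tm'(\chi(x))=m'(x),\qquad\tm''(\chi(x))=m''(x).
\]
The same holds with the models exchanged. By Lemma~\ref{lem:T}, $\chi$ induces a bijection
$\Omega/G\to\widetilde\Omega/\widetilde G$. It is continuous, because when $x_n\to x$ in
$\Omega$, every limit point of $\chi(x_n)$ satisfies the two equations that define
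$\chi(x)$.

Put $H=G+\widetilde G$. By \eqref{pos}, $\chi(x)-x=\chi(y)-y$ modulo $H$ for a dense set of
pairs $(x,y)\in\Omega^2$, and hence for all. So $\chi(x)=x+u$ modulo $H$ for some $u$.
Choose $x_0$ with $x_0+H\subset\Omega$ and $x_0+u+H\subset\widetilde\Omega$. Then $\chi$
maps $(x_0+H)/G$ bijectively onto $(x_0+u+H)/\widetilde G$. The finite subgroups $G$ and
$\widetilde G$ of $\Sc$ thus have the same order, so $G=\widetilde G=H$. It follows that
$\tm'(x+u)=m'(x)$ on $\Omega$, and so everywhere. This is (a).

\subsubsection{Neither map is affine, and the slopes are separated}

Suppose that $|S|\cap|\widetilde S|=\emptyset$. We derive a contradiction. After exchanging
the models and replacing $\Theta$ by $-\Theta$ if necessary, we have
\[
\tm'\le-\max|m'|<0 .
\]
The set $\mathcal Z$ is the same for $F$ and $\tF$. Put $\beta(k)=-\log|B(k)|$, put
$\alpha(l)=\log|A(l)|$ off $\mathcal Z$, and put $\alpha=+\infty$ on $\mathcal Z$. Both
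functions are even, and
\begin{equation}\label{mod}
|F(l,k)|=e^{\beta(k)-\alpha(l)}|\tF(l,k)|\qquad\text{for all }l,k .
\end{equation}
Apply Lemma~\ref{lem:large}(ii) to $\tF$, with any choice of the $t_\varrho$. These are
interior points of $\tilde I$, so $t_\varrho<-\max|m'|$. Every large $l\notin\mathcal Z$
has a \emph{partner} $k>0$, by which we mean an integer with
\begin{equation}\label{partner}
l=-t_\varrho k+O(1),\qquad|\tF(l,k)|\ge ck^{-1/2},
\end{equation}
where $\varrho$ is the residue class of $l$. Define
\[
b=\liminf_{l\to+\infty}\alpha(l)/l .
\]

\medskip\noindent
\textbf{Step 1: $\alpha$ and $\beta$ grow.}
Since $t_\varrho\notin I$, Lemma~\ref{lem:sp} gives $|F(l,k)|\le C/k$ for the pairs
\eqref{partner}. By \eqref{mod},
\[
\alpha(l)\ge\beta(k)+\tfrac12\log k-C .
\]
Fix $t'\in T\cap I$. Then $0<|t'|<\max|m'|$, so $t'\notin\tilde I$. For every large $k$,
Lemma~\ref{lem:large}(i) gives $l'=-t'k+O(1)$ with $|F(l',k)|\ge ck^{-1/2}$, while
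$|\tF(l',k)|\le C/k$. So $l'\notin\mathcal Z$ and
\begin{equation}\label{beta}
\beta(k)\ge\alpha(l')+\tfrac12\log k-C .
\end{equation}
Together, these bounds give $\alpha(l)\ge\alpha(|l'|)+\log l-C$, where
$\vartheta_1l\le|l'|\le\vartheta_2l$ for constants $0<\vartheta_1<\vartheta_2<1$. Iterate
until the index falls below a large fixed threshold. Every step adds a nonnegative amount,
and at least $c\log l$ steps start above $\sqrt l$. Thus $\alpha(l)\ge c\log^2l-C$, and in
particular $b\in[0,\infty]$. By \eqref{beta}, $\beta(k)/\log k\to\infty$, and
$\liminf\beta(k)/k>0$ if $b>0$.

\medskip\noindent
\textbf{Step 2: $\tm$ and $\tf$ are $C^\infty$, and real-analytic if $b>0$.}
The map $\tm$ is a covering with $Q=|\deg\tm|$ sheets. Let $y\mapsto\theta_r(y)$ be its
local inverses. Put $z_r=e^{\ii\theta_r}$, $\mu_r=\tf(\theta_r)/|\tm'(\theta_r)|>0$ and
\[
P_l(y)=\sum_{r=1}^Q\mu_r(y)z_r(y)^l .
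\]
Then $P_l^\star(k)=\tF(l,k)$, whose modulus is at most $|A(l)|e^{-\beta(k)}$. By Step 1,
each $P_l$ is $C^\infty$, and real-analytic if $b>0$.

We recover the $z_r$ by Prony's method. The coefficients of
$\prod_r(z-z_r)=z^Q+\sum_{i<Q}c_iz^i$ solve
\[
\sum_{i=0}^{Q-1}c_iP_{i-j}=-P_{Q-j},\qquad0\le j<Q .
\]
The matrix of this system is positive definite, because the $z_r$ are distinct and the
$\mu_r$ are positive. So the $c_i$ have the stated regularity. So do the simple roots
$z_r$, and then the $\mu_r$, which solve a Vandermonde system. As $\theta_r'\ne0$, the
claim follows.

\medskip\noindent
\textbf{Step 3: $b=0$ is impossible.}
Adding one constant to both $\alpha$ and $\beta$, we may assume that $\alpha\ge1$. Put
$\alpha_0(j)=\min(\alpha(j),|j|)$, $\omega(0)=0$ and, for $j\ne0$,
\[
\omega(j)=\min\Big\{\sum_i\alpha_0(j_i):\ \sum_ij_i=j,\ j_i\in\Z\setminus\{0\}\Big\}.
\]
The minimum is attained, since $\alpha_0\ge1$ off $0$ and $\alpha_0\to\infty$. The function
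$\omega$ is even and subadditive, and $\omega\le\alpha$. Hence
$\inf_{j\neq0}\omega(j)/|j|=0$.

Each part $j_i$ of an optimal decomposition has $\omega(j_i)=\alpha_0(j_i)$, and some part
has $\alpha_0(j_i)/|j_i|\le\omega(j)/|j|$. When this ratio is small, $|j_i|$ is large and
$\alpha_0(j_i)=\alpha(j_i)$. So there are infinitely many $l>0$ with $\alpha(l)=\omega(l)$.
They lie outside $\mathcal Z$ and satisfy
\begin{equation}\label{touch}
\alpha(l)\le\alpha(l-j)+\omega(j)\qquad\text{for all }j\in\Z .
\end{equation}
Keep infinitely many of them in one residue class $\varrho$. Put $t=t_\varrho$, and let $k$
be the partner of $l$.

Let $\mathcal A$ be the Banach algebra of functions on $\Sc$ with
\[
\|g\|=\frac1{2\pi}\sum_j|g^\star(j)|e^{\omega(j)}<\infty .
\]
Trigonometric polynomials are dense in $\mathcal A$. A character of $\mathcal A$ sends
$e^{-\ii x}$ to a number $z$ with $|z|^j\le e^{\omega(j)}$ for all $j\in\Z$. This forces
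$|z|=1$, so every character is evaluation at a point of $\Sc$. By Gelfand's theorem
\cite[Chapter VIII]{Ka}, an element of $\mathcal A$ without zeros on $\Sc$ is invertible.

By \eqref{mod} and Step 2, the functions $g_0=f$ and $g_{\pm1}$ belong to $\mathcal A$, with
all their derivatives. So does $f^2m'=-\ii(g_{-1}g_1'-ff')$. Since $t\notin I$, the
function $f^2(m'-t)$ is invertible. Given $\delta>0$, choose a trigonometric polynomial
$\psi$ with $\|1-\psi f^2(m'-t)\|<\delta$. The derivative of $\psi f^3e^{\ii(lx+km)}$ has
integral zero. This gives
\[
F(l,k)=\int_{\Sc}r\,g_k\,e^{\ii lx}dx=\frac1{2\pi}\sum_jr^\star(j)F(l-j,k),
\]
where
\[
r=1-\psi f^2\Big(m'+\frac lk\Big)-\frac{\psi'f^2+3\psi ff'}{\ii k}.
\]
For large $l$ we have $\|r\|<\delta$ and $\|r'\|\le C_\delta$. By \eqref{mod} and
\eqref{touch},
\[
|\tF(l,k)|\le\frac1{2\pi}\sum_j|r^\star(j)|\,e^{\omega(j)}\,|\tF(l-j,k)| .
\]
For $|j|\le k^{3/4}$, Lemma~\ref{lem:sp} gives $|\tF(l-j,k)|\le C_0k^{-1/2}$, with $C_0$
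independent of $\delta$. For the other $j$ we use $|\tF|\le1$ and the bound on $\|r'\|$.
With \eqref{partner}, this yields
\[
ck^{-1/2}\le C_0\delta k^{-1/2}+C_\delta k^{-3/4},
\]
which is false for $\delta<c/C_0$ and large $k$.

\medskip\noindent
\textbf{Step 4: holomorphic extension when $b>0$.}
By Step 2 and a shift of the contour, there is $\eta>0$ such that
\begin{equation}\label{an}
|\tF(j,k)|\le Ce^{C|k|-2\eta|j|}\qquad\text{for all }j,k .
\end{equation}
By \eqref{mod}, each $g_k$ extends holomorphically to the strip $|\im z|<b+2\eta$, with
\begin{equation}\label{series}
g_k(x+\ii s)=\frac1{2\pi}\sum_jF(j,k)e^{js}e^{-\ii jx}.
\end{equation}
The function $W=g_1/g_0$ is meromorphic there, and $fW^k=g_k$ is holomorphic for every
$k\in\Z$. So $W$ has neither zeros nor poles. Hence $m=-\ii\log W$ extends holomorphically
to the same strip.

\medskip\noindent
\textbf{Step 5: $0<b<\infty$ is impossible.}
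If $m'$ were real on the whole line $\im z=b$, the periodic harmonic function $\im m'$
would vanish on both sides of the strip $0\le\im z\le b$. It would then vanish identically,
and $m$ would be affine. By analyticity, $m'$ therefore takes only finitely many real values
on this line. We now choose the $t_\varrho$ outside these values, which does not affect $b$.

Let $M=\max_x(-\im m(x+\ii b))$. For $0<s<b$, \eqref{mod} and \eqref{series} give
\[
|f(x+\ii s)|\,e^{-k\im m(x+\ii s)}\le e^{\beta(k)}\sum_je^{js-\alpha(j)}=C_se^{\beta(k)} .
\]
The zeros of $f$ are isolated, so $\liminf_{k\to+\infty}\beta(k)/k\ge M$. Let $l\to\infty$
in one residue class $\varrho$, with $\alpha(l)/l\to b$. Put $t=t_\varrho$, and let $k$ be
the partner of $l$. By \eqref{mod} and \eqref{partner},
\begin{equation}\label{low}
\log|F(l,k)|\ge k(M+tb)-o(k).
\end{equation}

On the other hand, put $\varphi(z)=m(z)-tz$, so that $\varphi'$ has no zero on $\im z=b$.
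The integrand $f(z)e^{\ii(lz+km(z))}$ of $F(l,k)$ is holomorphic and $2\pi$-periodic. For
small $\delta>0$ we may therefore integrate it along
\[
z(x)=x+\ii b+\ii\delta\,\overline{\varphi'(x+\ii b)},\qquad0\le x\le2\pi .
\]
On this path, if $\delta$ is small enough,
\[
-\im\varphi(z(x))=-\im\varphi(x+\ii b)-\delta|\varphi'(x+\ii b)|^2+O(\delta^2)
\le M+tb-c\delta .
\]
Since $l+tk=O(1)$, we get $|F(l,k)|\le Ce^{k(M+tb-c\delta)}$. This contradicts \eqref{low}.

\medskip\noindent
\textbf{Step 6: $b=\infty$ is impossible.}
Now $f$ and $m$ are entire. By the three lines theorem,
$L_k(s)=\log\max_x|g_k(x+\ii s)|$ is convex in $s$. For large $s$, let $l$ maximize
$js-\alpha(j)$ over $j\in\Z$. Then $l\notin\mathcal Z$. Also $l\to+\infty$ as
$s\to\infty$, because infinitely many positive integers lie outside $\mathcal Z$.

Let $k$ be the partner of $l$, and put $\Gamma=\beta(k)+ls-\alpha(l)$. We bound $L_k(s)$
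below by the $l$th coefficient in \eqref{series}, using \eqref{mod} and \eqref{partner}. We
bound $L_k(s+\eta)$ above by summing the series, using \eqref{mod}, \eqref{an} and the
maximality of $l$. This gives
\[
L_k(s)\ge\Gamma-\tfrac12\log k-C,\qquad L_k(s+\eta)\le\Gamma+Ck .
\]
By convexity, $L_k(s_0)\le L_k(0)+C_1ks_0$ for $0\le s_0\le s$, where $C_1$ does not depend
on $s$ and $L_k(0)=\log\max_\R f$. Divide by $k$ and let $s\to\infty$. Off the zeros of
$f$, and hence everywhere,
\[
C_1s_0+\im m(x+\ii s_0)\ge0\qquad(x\in\R,\ s_0\ge0).
\]
Write $m(z)=dz+\sum_jc_je^{-\ii jz}$, with $c_{-j}=\overline{c_j}$. As a function of $x$,
the left side has mean $(C_1+d)s_0$. For $j\neq0$, its coefficient of $e^{-\ii jx}$ has
modulus $|c_j|\sinh(|j|s_0)$. No Fourier coefficient of a nonnegative function exceeds its
mean in modulus. Letting $s_0\to\infty$ gives $c_j=0$ for all $j\ne0$, so $m$ is affine, a
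contradiction.

\medskip
Steps 3, 5 and 6 exclude every value of $b$, and Theorem~\ref{thm:main} is proved. \qed

\subsection{Proof of Theorem \ref{thm:design}}\label{proof:design}

Since $G=\{0\}$, the map $m$ is not affine and case (a) holds. Replace
$(\widetilde X,\tilde\varepsilon,\tilde\zeta)$ by
$(\widetilde X-u,\tilde\varepsilon+u,\tilde\zeta+v)$, so that $\tm=m$. This does not change
$|A|$. Put $r=\tf/f$.

Take $w=0$ and $\xi\in\Xi$ with all $t_{ij}\in T\cap I$. By Lemma~\ref{lem:T}, a point of
slope $t_{ij}$ is determined by its value of $m''$. Each class in \eqref{class} thus has one
term on each side, and both are built on the same four points. Cancelling common factors
gives
\[
r(x_{11})r(x_{22})=r(x_{12})r(x_{21}).
\]
By continuity this holds whenever $t_{ij}\in T\cap I$ and $t_{11}t_{22}=t_{12}t_{21}$. Take
$(t_{11},t_{12},t_{21},t_{22})=(\tau t,\tau t',t,t')$, with $x_{11},x_{21}$ on one branch
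and $x_{12},x_{22}$ on one branch. Differentiating at $\tau=1$ shows that $m'r'/(m''r)$ is a
constant $\gamma$ on $(m')^{-1}(T)$. By density, $m'r'=\gamma m''r$ everywhere.

So $r$ is a constant multiple of $|m'|^\gamma$ on each component of $\{m'\ne0\}$. If $m'$
has no zero, this is the claimed formula. If $m'$ has a zero, then $\gamma=0$, because $r$
is continuous and positive. In that case $r'=0$ on a dense set, so $r=1$. This proves the
formula and assertion 1.

For assertion 2, let $-l/k\to t\in T\cap I$. Lemma~\ref{lem:sp} gives
$\tF(l,k)=C|t|^\gamma F(l,k)+o(|k|^{-1/2})$. Hence $A(l)B(k)\to C|t|^\gamma$ along pairs
with $|F(l,k)|\ge c|k|^{-1/2}$. Here $h=1$. Choose $t,t'\in V_0$ with $\tau=t'/t>1$. Apply
Lemma~\ref{lem:large}(ii) at $t$, and then Lemma~\ref{lem:large}(i) at $t'$ with the same
$k$. For every large $l$ we find $l'=\tau l+O(1)$ with $A(l')/A(l)=\tau^\gamma+o(1)$.
Iterating gives a sequence $l_n\to\infty$ with $\log|A(l_n)|/\log l_n\to\gamma$. So
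$\gamma=\mu$.

For assertion 3, return to the original second model. As $\gamma=0$, the pair
$(\widetilde X,\tm(\widetilde X))$ has the law of $(X+u,m(X)+v)$. Hence
\[
0\ne\E e^{\ii Z}=f^\star(1)f^\star_\varepsilon(1)
=e^{\ii u}f^\star(1)f^\star_{\tilde\varepsilon}(1),
\]
and centring gives $u=0$. The same argument with $\Theta$ gives $v=0$. \qed

\subsection{Proof of Theorem \ref{thm:est}}\label{proof:est}

Equip $\mathcal K_D$ with uniform convergence of $e^{\ii m}$ and $f$, and weak convergence
of the error laws. It is compact by the theorems of Montel, Arzel\`a--Ascoli and Prokhorov.
Its models are admissible and non-affine. Both $\Delta$ and
$\mathcal M\mapsto\phi_{\mathcal M}$ are continuous, the latter for $\|\cdot\|_*$.

We may assume that $\eta\le2$. Two maps with $\Delta<2$ are nowhere antipodal after
rotation, so they have the same winding number. It is therefore enough to bound
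$\mathbb P(\Delta(\widehat m,m)\ge\eta)$. By Theorem~\ref{thm:main} and compactness, there
is $\delta>0$ such that $\|\phi_{\widetilde{\mathcal M}}-\phi_{\mathcal M}\|_*\ge\delta$ for
all pairs in $\mathcal K_D$ with $\Delta(\tm,m)\ge\eta$.

On the event $\|\widehat\phi_n-\phi_{\mathcal M}\|_*\le n^{-1/4}$ we have
$\widehat D\le D$. The selected model then lies in $\mathcal K_D$, and its coefficients are
within $2n^{-1/4}$ of $\phi_{\mathcal M}$. So $\Delta(\widehat m,m)<\eta$ once
$2n^{-1/4}<\delta$. By Hoeffding's inequality for real and imaginary parts, the complement
of this event has probability at most
\[
\sum_{l,k\in\Z}4\exp\big(-4^{|l|+|k|}\sqrt n/4\big)\le Ce^{-\sqrt n/4}.
\]
This proves the theorem. \qed

\end{document}
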